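\documentclass[12pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cD}{\bar{\Delta}}

\begin{document}
\title[A-stabilization of all cycles of the same length]
{A-stabilization of all repelling cycles of the same length of a rational map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a rational map of degree at least two, and let $N_T$ be the least
order of an averaging set, with complex coefficients, that locally stabilizes
all repelling cycles of length $T$ at once. We prove that $N_T$ has one of
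three types of growth. It is of order $T$ for power, Chebyshev and Latt\`es
maps. For the other maps with Julia set in a circle it is exponential, and we
find the exponent. For all remaining maps it is doubly exponential.
\end{abstract}
\maketitle

\section{Introduction}

In the papers \cite{DKKS}, \cite{DHKS} an unstable cycle of a map, such as the
\textit{logistic map} $\lambda x(1-x)$, is made attracting by averaging over
the past of the trajectory. Solyanik \cite{Sol} carried this method over to
rational maps of the Riemann sphere under the name \textit{A-stabilization}.
He regarded the extension as a very mild one, and his arguments use nothing
specific to complex dynamics.

The averaging process is tuned to the length of a cycle, and makes no use of
its position. It is therefore natural to ask: \textit{how much memory is needed
to make all repelling cycles of length $T$ of a given map attracting at the
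same time?} We determine the type of growth for every rational map of degree
at least two. For this question the passage from the line to the sphere costs
a whole exponentiation.

\subsection{Complex dynamical systems}

Let $f$ be a rational map of degree $d\geq2$ with Julia set $J$. For the
basic theory we refer to \cite{Mil}. The \textit{length} of a cycle is its
exact period. A cycle of length $T$ with multiplier $\mu$ has the
\textit{exponent} $T^{-1}\log|\mu|$. Denote by $M_T$ the set of multipliers of
the repelling cycles of length $T$. It is not empty for large $T$. Since $f^T$
has at most $d^T+1$ fixed points and the spherical derivative of $f$ is bounded,
\begin{equation}\label{size}
\# M_T\leq (d^T+1)/T,\qquad 1<|\mu|\leq e^{CT}\quad(\mu\in M_T).
\end{equation}
The extreme exponents of long cycles are
$$
\chi_-=\liminf_{T\to\infty}\min_{\mu\in M_T}\frac{\log|\mu|}{T},\qquad
\chi_+=\limsup_{T\to\infty}\max_{\mu\in M_T}\frac{\log|\mu|}{T}.
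$$

The map $f$ is called \textit{exceptional} if it is conjugate to $z^{\pm d}$ or
to a Chebyshev polynomial with either sign, or if it is a Latt\`es map. Lines
are counted among circles. If $J$ lies in a circle, then $M_T$ is real. In
that case we put $k(f)=2$ if $M_T$ contains numbers of both signs for
infinitely many $T$, and $k(f)=1$ otherwise.

\subsection{A-stabilization and the $p/q$ duality}

An \textit{averaging set} $\langle a\rangle$ of \textit{order} $n$ consists of
complex numbers $a_1\neq0,a_2,\dots,a_n$ with sum $1$. It defines the process
$$
z_m=a_1f(z_{m-1})+a_2f(z_{m-1-T})+\dots+a_nf(z_{m-1-(n-1)T}).
$$
Every cycle of length $T$ in $\C$ is a trajectory of this process. (At most one
cycle passes through $\infty$, and it plays no role for large $T$.) Let
$p(z)=a_n+\dots+a_1z^{n-1}$. The linearization at a cycle with multiplier $\mu$
has the characteristic polynomial $z^{(n-1)T+1}-\mu p(z)^T$, see \cite{DHKS}.
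As in \cite{Sol}, we say that $\langle a\rangle$ \textit{stabilizes} the cycle
if all roots of this polynomial lie in the unit disk $\Delta$. Replacing $z$
by $1/z$, we see that this happens exactly when
\begin{equation}\label{q}
q(z)=z\,(a_1+a_2z+\dots+a_nz^{n-1})^T
\end{equation}
omits $1/\mu$ in $\cD$. This is the \textit{$p/q$ duality}.

For a set of multipliers $M$ put $M^*=\{1/\mu:\mu\in M\}$ and
$\mu_M=\sup_M|\mu|$. Let $N(M,T)$ be the least order of an averaging set for
which (\ref{q}) omits $M^*$ in $\cD$. The quantity in our question is
$$
N_T=N(M_T,T).
$$
Complex coefficients are essential here, because a real averaging set never
stabilizes a cycle with $\mu>1$ (\cite{Sol}, Corollary 1).

\subsection{Stabilization of all cycles of the same length}

\begin{theorem}\label{main}
Let $f$ be a rational map of degree $d\geq2$. There are constants $c,C>0$,
depending on $f$, such that the following holds.

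\textup{(i)} If $f$ is exceptional, then for all large $T$
$$
cT\leq N_T\leq CT.
$$

\textup{(ii)} If $f$ is not exceptional and $J$ lies in a circle, then
$$
\lim_{T\to\infty}\frac{\log N_T}{T}=\frac{k(f)}{2}\,(\chi_+-\chi_-)>0.
$$

\textup{(iii)} In all other cases, for all large $T$,
$$
\exp(e^{cT})\leq N_T\leq\exp(Cd^{T/2}).
$$
\end{theorem}

No hyperbolicity is assumed. By (\ref{size}) and Corollary \ref{rays} below,
any \textit{single} repelling cycle of length $T$ can be stabilized with order
$O(T)$. So the cost in (ii) and (iii) comes from the spread of the multipliers
and not from their size. For the quadratic family the answer is explicit.

\begin{corollary}\label{quad}
Let $f(z)=z^2+c$. If $c=0$ or $c=-2$, then $N_T\asymp T$. If $c$ is real and
$c<-2$, then
$$
\lim_{T\to\infty}N_T^{1/T}=\frac{\sqrt{1-4c}+1}{\sqrt{1-4c}-1}.
$$
For every other $c\in\C$ we have $\log\log N_T\asymp T$.
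\end{corollary}

Non-real cycles are counted here even when $c$ is real. Thus $z^2$ and $z^2-2$,
the two examples worked out in \cite{Sol}, are the only members of the family
for which $N_T$ grows subexponentially. For the logistic map with $\lambda>4$
the limit equals $\lambda/(\lambda-2)$.

\subsection{Earlier results and the plan of the proof}

The earlier estimates known to us fix $T$ and enclose the multipliers in a
prescribed region. The optimal order for a negative segment and $T=1,2$ was
found in \cite{DKKS}. Points, segments, disks and sectors are treated in
\cite{Sol}, mostly for $T=1$, and controls for longer cycles are studied in
\cite{DSSF}. We do not know of an earlier study of the growth of $N_T$.

In Section \ref{secM} we show that for a non-exceptional map $M_T$ is a very
fine net, either in an annulus or on one or two segments. For hyperbolic maps
the distribution of multipliers was studied by Oh and Winter \cite{OW}, and a
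local limit theorem with subexponentially small windows is due to Sharp and
Stylianou \cite{SS}. We need exponentially small windows and arbitrary maps,
but only one cycle in each window, and we prove this auxiliary statement in
full. The inverse branches are constructed as in the work of Eremenko and van
Strien \cite{EvS}. The cancellation argument is a version of the method of
Dolgopyat \cite{Dol}, on which \cite{OW} and \cite{SS} also rest.

In Section \ref{secN} we obtain the lower bounds. The range of $q$ must pass
through the net $M_T^*$, and we measure the cost of the passage in the
hyperbolic metric. For another use of this metric in simultaneous stabilization
see \cite{BE}. In Sections \ref{secS} and \ref{secC} we construct the
polynomials. Like \cite{Sol}, which relies on the approximation theorem of
\cite{AR}, we start from a Riemann map. We then add a peak at $z=1$, which
crosses the region free of $M^*$ at little cost. Section \ref{secP} completes
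the proofs. The published theorems that we use are stated in the Appendix.

The letters $c,C$ denote positive constants that may change from line to line.
A set $E$ is a \textit{$\delta$-net} for $X\subset\C\setminus\{0\}$ if every
$v\in X$ is within distance $\delta|v|$ of a point of $E$. If $\delta\leq1/2$,
then $E^*$ is a $2\delta$-net for $X^*$.

\section{The set $M_T$}\label{secM}

In this section $f$ is not exceptional. A repelling cycle is \textit{free} if
it does not meet the forward orbit of any critical point. All but finitely
many repelling cycles are free. Put $X_T=\C$ if $J$ lies in no circle.
Otherwise put $X_T=\R$ if $k(f)=2$, and if $k(f)=1$ let $X_T$ be the real
half-axis that contains $M_T$ (for large $T$).

\begin{proposition}\label{net}
We have $\chi_-<\chi_+$, and the exponent of every free cycle lies in
$[\chi_-,\chi_+]$. If $\chi_-<\alpha<\beta<\chi_+$, then there is $c>0$ such
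that for all large $T$
\begin{equation}\label{netT}
M_T\text{ is an $e^{-cT}$-net for }
\{\mu\in X_T:\ e^{\alpha T}\leq|\mu|\leq e^{\beta T}\}.
\end{equation}
\end{proposition}

If $J$ lies in a circle, we conjugate $f$ so that $J\subset\R\cup\{\infty\}$.
Then $f$ is real, since $J$ is infinite and invariant. We call this the
\textit{real case} and put $\F=\R$. In the remaining \textit{complex case} we
put $\F=\C$.

\subsection{Inverse branches}

Fix a point of a free cycle. Choose a multiple $\ell$ of its period such that
the multiplier $\Lambda$ of $f^\ell$ at this point satisfies $|\Lambda|\geq2$,
and $\Lambda>0$ in the real case. We work in a linearizing coordinate, real in
the real case. It identifies a neighbourhood of the point with a disk $V$
centered at $0$, on which $z/\Lambda$ is an inverse branch of $f^\ell$.

A \textit{germ of length $t$} is a local inverse $h$ of $f^t$ at $0$ with
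$h(0)\in V$. Since the cycle is free, every point of $V\cap f^{-t}(0)$ gives a
germ. In the real case all germs are real. Recall that the iterated preimages
of any point of $J$ under $f^\ell$ are dense in $J$.

Take a germ $h$ of some length $j\ell$ with $h(0)\neq0$. \textit{It is not
affine.} Indeed, let $\Psi$ be the Poincar\'e function that extends our chart,
so that $\Psi(\Lambda z)=f^\ell(\Psi(z))$. If $\Lambda^jh(z)=az+b$, then
$b\neq0$ and $\Psi(az+b)=\Psi(z)$. Replacing $z$ by $z/\Lambda$ and applying
$f^\ell$, we get $\Psi(az+\Lambda b)=\Psi(z)$. Hence $\Psi$ has the period
$(\Lambda-1)b$, contrary to Theorem \ref{A}.

Put $h_1=h\circ(\Lambda^{-j}h)$, now with $j$ large. Then $h_1(0)\neq0$, in the
real case $h_1'(0)>0$, and
$$
\frac{h_1''}{h_1'}(0)=\frac{h''}{h'}(0)+
\Lambda^{-j}h'(0)\,\frac{h''}{h'}\bigl(\Lambda^{-j}h(0)\bigr)\neq0,
$$
because the zeros of $h''$ are isolated. In the complex case Theorem \ref{B}
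gives also a germ $h_2$, of length divisible by $\ell$, with
$h_2(0)\notin\R h_1(0)$. Let $h_0(z)=z$. Our \textit{alphabet} is $\{0,1\}$ in
the real case and $\{0,1,2\}$ in the complex case. Precomposing with iterates
of $z/\Lambda$, we give all $h_i$ the same length.

We need some further germs. First, choose one of length congruent to $1$
modulo $\ell$. Next, fix a finite, possibly empty, collection of free cycles.
Let $\mathcal O$ be one of them, of length $t$ and multiplier $\mu$. Let $V'$
be a small linearizing disk at a point of $\mathcal O$, and $\gamma:V'\to V'$
the inverse branch of $f^t$ that fixes this point. There are inverse branches
of iterates of $f$ of which one, $A'$, maps a neighbourhood of $0$ into $V'$,
and another, $A''$, maps $V'$ into $V$. The germs
\begin{equation}\label{hO}
h^{\mathcal O}_j=A''\circ\gamma^j\circ A'\qquad(j=1,2,\dots)
\end{equation}
have a common domain, take values in $V$, and have lengths $jt+\mathrm{const}$.
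Moreover, $\mu^j(h_j^{\mathcal O})'(0)$ has a finite nonzero limit.

Rescale the coordinate so that all the chosen germs map $2\Delta\subset V$ into
$V$, the sets $h_i(\cD)$ are disjoint, and $|h_1''/h_1'|\geq3c_0>0$ on $\cD$.
A germ $g$ is a \textit{contraction} if it is holomorphic on $\cD$,
$g(\cD)\subset\Delta$, and $|g'|\leq1/2$ on $\cD$. Division by one large power
$\Lambda^{j_0}$ turns all the chosen germs into contractions. Put
$g_i=\Lambda^{-j_0}h_i$, and denote their common length by $\ell'$. For a word
$w=i_1\dots i_n$ put $g_w=g_{i_n}\circ\dots\circ g_{i_1}$. The symbol $\E$
denotes the average over all words of a given length.

Let $\mathcal G$ be any finite set of contractions that contains the $g_i$. For
$g\in\mathcal G$ fix a branch $\phi_g$ of $\log g'$; in the real case take
instead the branch of $\log(\pm g')$ that is real on $[-1,1]$. Extend this
notation to compositions by
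$\phi_{g\circ\tilde g}=\phi_g\circ\tilde g+\phi_{\tilde g}$, and write
$\phi_w=\phi_{g_w}$. Summing a geometric series, we find $B\geq1$ such that
\begin{equation}\label{B0}
|\phi_G'|\leq B\ \text{ on $\cD$ for every composition $G$ of members of }
\mathcal G.
\end{equation}

The functions $\phi_i'=h_i''/h_i'$ do not depend on $j_0$, and $\phi_0'=0$. We
take $j_0$ so large that $|\phi_w'-\phi_{i_1}'|\leq c_0/2$ for all words. Any
number differs by at least $3c_0/2$ from $\phi_0'(x)$ or from $\phi_1'(x)$.
Consequently, for every nonempty word $w$ and every $x\in\cD$,
\begin{equation}\label{UNI}
|\phi_w'(x)-\phi_{w'}'(x)|\geq c_0
\end{equation}
for at least one third of the words $w'$ of the same length.

Let $\nu$ be the probability measure with $\nu=\E\,(g_i)_*\nu$, and let
$K\subset\Delta$ be its support. Given $c'>0$, there is $c>0$ such that
\begin{equation}\label{NC}
\int|\Re\psi(x)-\Re\psi(y)|^2\,d\nu(y)\geq c\qquad(x\in K)
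\end{equation}
for every $\psi$ holomorphic in $\Delta$, real in the real case, with
$|\psi'|\leq2B$ and $|\psi'(0)|\geq c'$. Otherwise, by compactness, some such
$\psi$ has $\psi(0)=0$ and $\Re\psi=0$ on $K$ (note that $0\in K$). Now
$g_0(z)=\Lambda_0z$ with $|\Lambda_0|<1$, and $\Lambda_0K\subset K$. Along a
sequence of $j$ for which $(\Lambda_0/|\Lambda_0|)^j\to1$ we get
$$
0=|\Lambda_0|^{-j}\Re\psi(\Lambda_0^jy)\to\Re(\psi'(0)y)\qquad(y\in K).
$$
This is impossible, since the points $g_i(0)\in K$ span $\F$ over $\R$.

\subsection{An exponential sum}

The constants below may depend on $\mathcal G$.

\begin{lemma}\label{dolg}
Let $G$ be a composition of members of $\mathcal G$, let $x_0\in\cD$ and
$\xi\in\F\setminus\{0\}$. Then the average over the words of length $n$ satisfies
$$
\bigl|\E\exp\bigl(i\Re(\xi\phi_{G\circ g_w}(x_0))\bigr)\bigr|
\leq C(1+|\xi|)\,e^{-cn\min(1,|\xi|^2)}.
$$
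\end{lemma}

\begin{proof}
Put $\tau=\min(|\xi|,1/(2B))$, $\rho=\tau/|\xi|\leq1$ and
$e_w=\exp(i\Re(\xi\phi_w))$. For $u\in C^1(\cD)$ write $u_w=u\circ g_w$ and
$$
u^\sharp(x)=|\xi|^{-1}\max\{|\nabla u(y)|:\ y\in\cD,\ |y-x|\leq2\rho\}.
$$
The averages $\LL^nu=\E\,e_wu_w$ over the words of length $n$ are the powers of
one operator $\LL$. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, so that
$\E\|u_w\|^2=\|u\|^2$.

We first consider words of a fixed length $n_0$, to be chosen later, and put
$\theta=2^{-n_0}$. If $|x-y|\leq2\rho$, then
\begin{equation}\label{osc}
|u_w(x)-u_w(y)|\leq2\tau\theta\,u^\sharp(g_w(x)).
\end{equation}
Differentiating $e_wu_w$ and using (\ref{B0}), (\ref{osc}) and $2B\tau\leq1$, we
get $(\LL^{n_0}u)^\sharp\leq\E\,(B|u_w|+2\theta\,u^\sharp\circ g_w)$. Hence
\begin{equation}\label{LY}
\|(\LL^{n_0}u)^\sharp\|^2\leq2B^2\|u\|^2+8\theta^2\|u^\sharp\|^2.
\end{equation}

Starting from $K$, keep subdividing each set $g_v(K)$ into the sets
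$g_v(g_i(K))$ until $\max_{\cD}|g_v'|\leq\rho$. We obtain a partition of $K$
into sets $Z=g_v(K)$ of diameter at most $2\rho$, with $|g_v'(0)|\geq c\rho$ by
(\ref{B0}). The normalized restriction of $\nu$ to $Z$ is $\nu_Z=(g_v)_*\nu$.

Fix $Z$ and $w$, and let $w'$ satisfy (\ref{UNI}) at the point $g_v(0)$. Then
(\ref{NC}) applies to $\psi=\tau^{-1}\xi(\phi_w-\phi_{w'})\circ g_v$, and the
oscillation of $\tau\Re\psi$ is at most $4B\tau<\pi$. So for $\Theta=e_w/e_{w'}$
$$
\int|\Theta(x)-\Theta(y)|^2\,d\nu_Z(y)\geq48c_1\tau^2\qquad(x\in Z),
$$
where $c_1\in(0,1)$ depends neither on $\xi$ nor on $n_0$. With
$D=\Theta u_w-u_{w'}$ we have the identity
\begin{multline*}
(\Theta(x)-\Theta(y))u_w(x)=D(x)-D(y)\\
+\Theta(y)(u_w(y)-u_w(x))+(u_{w'}(x)-u_{w'}(y)).
\end{multline*}
Together with (\ref{osc}) it gives, for $x\in Z$,
\begin{multline*}
12c_1\tau^2|u_w(x)|^2\leq|D(x)|^2+\int|D|^2d\nu_Z\\
+4\tau^2\theta^2\bigl(u^\sharp(g_w(x))^2+u^\sharp(g_{w'}(x))^2\bigr).
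\end{multline*}
This holds for at least a third of the words $w'$. Average over $w'$ and $w$,
integrate against $\nu$, and use the identity
$\E\|D\|^2=2\|u\|^2-2\|\LL^{n_0}u\|^2$. The result is
\begin{equation}\label{gain}
\|\LL^{n_0}u\|^2\leq(1-c_1\tau^2)\|u\|^2+2\tau^2\theta^2\|u^\sharp\|^2.
\end{equation}

Let $\kappa=c_1/(4B^2)$ and $Q(u)=\|u\|^2+\kappa\tau^2\|u^\sharp\|^2$. Choose
$n_0$ so that $(2+8\kappa)\theta^2\leq\kappa/2$. Then (\ref{LY}) and
(\ref{gain}) yield
$$
Q(\LL^{n_0}u)\leq(1-c_1\tau^2/2)\,Q(u).
$$

The average in the lemma equals $\LL^nu(x_0)$ for $u=\exp(i\Re(\xi\phi_G))$,
and $Q(u)\leq C$. Let $j\geq0$ be the least integer with $2^{-j}\leq\rho$ and
$j\equiv n\pmod{n_0}$. If $j\leq n$, put $U=\LL^{n-j}u$. For a word $v$ of
length $j$ the point $g_v(x_0)$ is within $2\rho$ of every point of $g_v(K)$.
Therefore
$$
|\LL^nu(x_0)|\leq\E\,|U(g_v(x_0))|\leq\|U\|+2\tau\|U^\sharp\|
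\leq Ce^{-c\tau^2(n-j)}.
$$
For $j>n$ the final bound is trivial. Since $2^j\leq C(1+|\xi|)$ and we may
take $c\leq\log2$, the lemma follows.
\end{proof}

\subsection{From the exponential sum to the cycles}

\begin{lemma}\label{ball}
There are $b_n\in\F$ with $|b_n|\leq Cn$ such that the following holds for
large $n$. Let $G$ be a composition of at least $n$ members of $\mathcal G$
whose length $S$ satisfies $n\ell'\leq S\leq n^2$, and let $T=S+n\ell'$. If
$\zeta\in\F$ and
$$
|\zeta-b_n-\phi_G(0)|\leq c\sqrt n,
$$
then $M_T$ contains a number $\pm e^{-\zeta'}$ with $\zeta'\in\F$ and
$|\zeta'-\zeta|\leq e^{-cn}$. The sign is $+$ in the complex case, and that of
$G'(0)$ in the real case.
\end{lemma}

\begin{proof}
Let $m=\dim_\R\F$, and let $w$ be a uniformly random word of length $n$. By
(\ref{B0}), a change of one letter changes $\phi_w(0)$ by at most $C$. Summing
the squares of the martingale differences, we see that $\phi_w(0)$ has variance
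at most $Cn$. By Chebyshev's inequality and the pigeonhole principle, there is
$b_n=O(n)$ such that $|\phi_w(0)-b_n|\leq1$ with probability at least $cn^{-m/2}$.

Put $Y_w=\phi_{G\circ g_w}(G(0))\in\F$. Then
$|Y_w-\phi_w(0)-\phi_G(0)|\leq2B$. Let $\omega$ be a smooth radial probability
density supported in the unit ball of $\F$. For $\delta=e^{-c_2n}$ with a
small $c_2>0$ define
$$
\Phi(\zeta)=\E\,\delta^{-m}\omega\bigl((\zeta-Y_w)/\delta\bigr).
$$
Then $\Phi\geq cn^{-m/2}$ at some point within $2B+2$ of $b_n+\phi_G(0)$. On
the other hand, Fourier inversion and Lemma \ref{dolg} give
\begin{align*}
|\nabla\Phi|&\leq C\int_\F|\xi|(1+|\xi|)e^{-cn\min(1,|\xi|^2)}
|\hat\omega(\delta\xi)|\,d\xi\\
&\leq Cn^{-(m+1)/2}+Ce^{-cn}\delta^{-m-2}\leq Cn^{-(m+1)/2}.
\end{align*}
Hence, with a smaller $c$, we have $\Phi(\zeta)\geq cn^{-m/2}$ for all $\zeta$
in the statement.

The contraction $G\circ g_w$ has a fixed point $x_w=G(y_w)$, where
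$y_w=g_w(x_w)$. It is a repelling fixed point of $f^T$ with multiplier
$\pm\exp(-\phi_{G\circ g_w}(x_w))$, the sign being as stated. Since
$|x_w-G(0)|\leq2^{-n}$, we have $|\phi_{G\circ g_w}(x_w)-Y_w|\leq B2^{-n}$.

It remains to discard the words for which the period of $x_w$ is less than $T$.
Such a period has a multiple $t\in(T/4,T/2]$. As $t\leq S$,
$$
y_w=f^S(x_w)=f^{S-t}(x_w)=f^{S-t}\circ G(y_w).
$$
But $f^{S-t}\circ G=f^i\circ G_1$, where $i$ is bounded and $G_1$ is a
composition of at least $cT$ contractions. For large $n$ this map strictly
decreases spherical distances between points of $\cD$, so it has at most one
fixed point there. The points $y_w$ are distinct, because the sets $g_w(\cD)$
are disjoint. Thus at most $T$ words are discarded. They contribute at most
$CT2^{-n}\delta^{-m}=o(n^{-m/2})$ to $\Phi(\zeta)$, so some remaining word has
$|Y_w-\zeta|\leq\delta$.
\end{proof}

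\begin{proof}[Proof of Proposition \ref{net}]
We first prove (\ref{netT}) under the assumption that there are free cycles
with exponents $\chi_1<\alpha<\beta<\chi_2$. We put them in our collection of
cycles. If $k(f)=2$, we add two free cycles of equal length whose multipliers
have opposite signs.

By (\ref{hO}) and the distortion theorem, there are contractions $A_1,A_2$, of
lengths $t_1,t_2$, whose fixed points lie on cycles with exponents
$\chi_1'<\alpha$ and $\chi_2'>\beta$. We also have two contractions of coprime
lengths, and hence contractions of every length $t\geq t_*$, for some $t_*$.
If $k(f)=2$, we may in addition prescribe the sign of the derivative. Indeed,
let $H_j,\tilde H_j$ be the contractions obtained from (\ref{hO}) for the two
added cycles. For large $j$, the maps $H_j\circ\tilde H_{j+1}$ and
$H_{j+1}\circ\tilde H_j$ have the same length and derivatives of opposite signs.

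Let $\mathcal G$ consist of the $g_i$, of $A_1,A_2$, and of one contraction of
each length in $[t_*,t_*+t_2)$, or one of each sign if $k(f)=2$. Put
$n=\lfloor\eta T\rfloor$ with a small $\eta>0$, and $S=T-n\ell'$. For each
integer $j_1\in[0,(S-t_*)/t_1]$ we can choose $j_2\geq0$ and $A\in\mathcal G$ so
that $G=A_1^{j_1}\circ A_2^{j_2}\circ A$ has length $S$. If $k(f)=2$, we can
also give $G'(0)$ either sign. Lemma \ref{ball} applies to $G$, and by (\ref{B0})
$$
-\Re\phi_G(0)=\chi_2'S-(\chi_2'-\chi_1')j_1t_1+O(1).
$$
Recall that $|b_n|\leq C\eta T$. So, if $\eta$ is small enough, every point of
$[\alpha T,\beta T]$ is within $O(1)$ of one of the numbers
$-\Re(b_n+\phi_G(0))$. Given $\mu$ as in (\ref{netT}), apply Lemma \ref{ball}
with $\zeta=-\log|\mu|$ in the real case, and with a suitable value of
$-\log\mu$ in the complex case. This proves (\ref{netT}); when $k(f)=1$ the
sign is automatically right.

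In particular, any two different exponents of free cycles lie in
$[\chi_-,\chi_+]$. Such exponents do exist: Lemma \ref{ball} with $G=g_0^n$
gives arbitrarily long cycles of equal length with different $|\mu|$. This
proves the first assertion. Finally, if $\chi_-<\alpha<\beta<\chi_+$, then our
assumption holds by the definition of $\chi_\pm$.
\end{proof}

\section{Necessary conditions}\label{secN}

Hyperbolic metrics have curvature $-1$. For a finite set $E$ with at least two
points, $\varrho_E$ denotes the hyperbolic density of $\C\setminus E$.

Let $q$ be a polynomial of degree at most $D$ with $q(1)=1$ that omits a value
$w_0$, $|w_0|\leq1/10$, in $\Delta$. Each zero $\zeta$ of $q-w_0$ has
$\Re\frac1{1-\zeta}\leq\frac12$, so that
$\Re\frac{\rho-\zeta}{1-\zeta}\geq\frac{1+\rho}2$ for $0\leq\rho\leq1$.
Multiplying over the zeros, we obtain Rivlin's inequality \cite{Riv} in the form
\begin{equation}\label{riv}
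|q(\rho)-w_0|\geq\frac9{10}\Bigl(\frac{1+\rho}2\Bigr)^D.
\end{equation}

\begin{lemma}\label{cross}
Let $M$ be a finite set with at least two points and $\mu_M\geq10$. Suppose that
$|w|\varrho_{M^*}(w)\geq\kappa$ for all $w\notin M^*$ with $R_1\leq|w|\leq R_2$,
where $0<R_1<R_2\leq1/3$. Then
$$
\log\bigl(2T\,N(M,T)\bigr)\geq\kappa\log(R_2/R_1).
$$
\end{lemma}

\begin{proof}
Let the polynomial (\ref{q}) omit $M^*$. Put $D=nT$ and $\rho=1-1/D$. By
(\ref{riv}), $|q(\rho)|>1/3$. So the curve $q([0,\rho])$, which starts at $0$,
crosses the annulus. By the Schwarz--Pick lemma its hyperbolic length is at
most $\log\frac{1+\rho}{1-\rho}<\log2D$.
\end{proof}

\subsection{$M$ is a point}

\begin{lemma}\label{point}
If $T\geq2$ and $|\mu|\geq10$, then $N(\{\mu\},T)\geq cT^{-1}\log^2|\mu|$ with
an absolute constant $c$.
\end{lemma}

\begin{proof}
We use a Schottky type estimate; compare \cite{KR}. Let (\ref{q}) omit $1/\mu$.
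The function $\mu q(z^2)$ omits $1$ and has only multiple zeros. Put
$v=\frac12\bigl(1+\sqrt{\mu q(z^2)}\bigr)$. The two branches are $v$ and $1-v$,
so $\varrho_{\{0,1\}}(v)|v'|$ is single-valued. It is continuous in $\Delta$,
vanishes at the branch points, and has curvature $-1$ where it is positive. By
Ahlfors' lemma it does not exceed $2/(1-|z|^2)$. Integrating along a radius and
using Theorem \ref{D}, we get
$$
5+\bigl|\log|v(z)|\bigr|\leq6\,\frac{1+|z|}{1-|z|}.
$$
Thus $\log|\mu q(\rho)-1|\leq C/(1-\rho)$. By (\ref{riv}), the left side is at
least $\log|\mu|-1-nT(1-\rho)$. The choice $1-\rho=(nT)^{-1/2}$ gives
$\log|\mu|\leq C\sqrt{nT}$.
\end{proof}

\subsection{$M$ is a net on rays}

A \textit{$k$-star} is a union of $k$ rays from the origin that divide the
plane into equal angles.

\begin{lemma}\label{star}
Let $0<\kappa<k/2$. There is $\eta>0$ with the following property. If $\Gamma$
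is a $k$-star, $E$ is finite, $w\notin E\cup\{0\}$, and $E$ is an $\eta$-net for
$\{v\in\Gamma:\eta\leq|v/w|\leq1/\eta\}$, then $|w|\varrho_E(w)\geq\kappa$.
\end{lemma}

\begin{proof}
Take counterexamples with $\eta_j\to0$, normalized so that $\Gamma$ is fixed
and $|w_j|=1$. The universal coverings $h_j:\Delta\to\C\setminus E_j$ with
$h_j(0)=w_j$ satisfy $|h_j'(0)|>2/\kappa$. Each nonzero point of $\Gamma$ is a
limit of points omitted by the $h_j$. By the theorems of Montel and Hurwitz, a
subsequence converges to a nonconstant function $h$ that omits $\Gamma$. Then
$\log h$ maps $\Delta$ into a strip of width $2\pi/k$. Hence
$|h'(0)|\leq4/k<2/\kappa$, a contradiction.
\end{proof}

\subsection{$M$ is a net in an annulus}

\begin{lemma}\label{fine}
Let $\delta\leq1/10$, let $E$ be finite and $w\notin E\cup\{0\}$. If $E$ is a
$\delta$-net for the segment $[w,2w]$, then $|w|\varrho_E(w)\geq1/(35\delta)$.
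\end{lemma}

\begin{proof}
Let $w_1,w_2\in E$ approximate $w$ and $(1+4\delta)w$. Then
$|w-w_1|\leq|w_2-w_1|\leq7\delta|w|$. By Theorem \ref{D},
$\varrho_{\{0,1\}}\geq1/5$ on $\cD\setminus\{0,1\}$. Therefore
$\varrho_E(w)\geq\varrho_{\{w_1,w_2\}}(w)\geq1/(5|w_2-w_1|)$.
\end{proof}

\section{General solution from a simply connected domain}\label{secS}

We look for $q$ in the form $P/t$, where $t\geq1$ is chosen so that the
forbidden set $tM^*$ lies in $\Delta$. A simply connected domain is used only
to get from $0$ to the point $2$. From there we move the value $P(1)$ to $t$
while staying outside $\Delta$. The value $t=1$ is allowed, so multipliers
very close to $1$ cause no difficulty.

\begin{theorem}\label{suff}
Let $t\geq1$, let $M$ be a bounded subset of $\{|\mu|>t\}$, and put $E=tM^*$.
Let $\Omega\neq\C$ be a simply connected domain that contains $0$ and $2$, and
suppose that for some $\varepsilon\in(0,1]$
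\begin{equation}\label{margin}
|w-v|\geq\varepsilon|w|\qquad(w\in\Omega,\ v\in E).
\end{equation}
Let $\log H$ be the hyperbolic distance from $0$ to $2$ in $\Omega$. Then for
every $T\geq1$, with an absolute constant $C$,
$$
N(M,T)\leq C\varepsilon^{-1}\,T\,H\,(tH^2)^{1/T}.
$$
\end{theorem}

\begin{proof}
Step 1. \textit{The peak.} For $m\geq2$ consider the Fej\'er polynomial
$$
F(z)=\frac1m+\frac2m\sum_{j=1}^{m-1}\Bigl(1-\frac jm\Bigr)z^j
=\frac{1+z}{m(1-z)}-\frac{2z(1-z^m)}{m^2(1-z)^2}.
$$
Its coefficients $F_j$ are nonnegative, $F(1)=1$, and
$\Re F(e^{i\varphi})=\bigl(\frac{\sin(m\varphi/2)}{m\sin(\varphi/2)}\bigr)^2$.
In particular,
\begin{equation}\label{F1}
\Re F(z)\geq0,\qquad|F(z)|\leq\frac4{m|1-z|}\qquad(z\in\cD).
\end{equation}
For $|z|=1$ and $x=\min(1,m|1-z|)$ we also have
\begin{equation}\label{F2}
|1-F(z)|\leq2x,\qquad\Re(1-F(z))\geq x^2/40.
\end{equation}
The first inequality holds since $|F|\leq1$ and $|F'|\leq m$. The second follows
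for $|\varphi|\leq\pi/m$ from $1-\cos j\varphi\geq2j^2\varphi^2/\pi^2$ and
$\sum j^2F_j=(m^2-1)/6$. For $\pi/m\leq|\varphi|\leq\pi$ it follows from
$\Re F\leq1/2$.

Step 2. \textit{The root of the Riemann function.} Let $g$ map $\Delta$
conformally onto $\Omega$, with $g(0)=0$ and $g(\rho)=2$, $\rho>0$. Then
$H=\frac{1+\rho}{1-\rho}$. Put
$$
h(z)=\log\frac{g(\rho z)}z,\quad h(1)=\log2,\qquad\sigma=e^{h/T}.
$$
In the disk $|z|\leq1+\frac1{2H}$ we have $1-\rho|z|\geq\frac1{2H}$. There the
distortion and growth theorems give
\begin{gather*}
|h'(z)|\leq\frac{C\rho}{1-\rho|z|}\leq CH,\qquad|h(z)|\leq C\log2H,\\
|\sigma(z)|^T\geq\frac{\rho|g'(0)|}4\geq\frac1{2H^2}.
\end{gather*}
So the $j$-th Taylor coefficient of $\sigma$ is at most
$(2H)^C(1+\frac1{2H})^{-j}$ in modulus. Truncating the series and correcting
the constant term, we get a polynomial $s$ of degree at most
$CH\log(2HT/\varepsilon)$ such that
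$$
s(1)=2^{1/T},\qquad
\Bigl|\frac s\sigma-1\Bigr|\leq\frac{\varepsilon}{100T}
\quad\text{and}\quad|s'-\sigma'|\leq\frac1T\quad\text{on }\cD.
$$
For $z\in\cD$ with $|z-1|\leq1/H$ we have $|h|\leq C$, and therefore
$|s'|\leq C_1H/T$ with an absolute $C_1\geq1$. Put $\theta=1/(320C_1H)$ and
$Z=\{z\in\cD:|z-1|\leq\theta\}$. Then
\begin{equation}\label{slip}
|s(z)-s(1)|\leq\frac{|z-1|}{320\,\theta\,T}\qquad(z\in Z).
\end{equation}

Step 3. \textit{The polynomial.} Take
$m=\lceil C_2\varepsilon^{-1}TH(tH^2)^{1/T}\rceil$ with a large absolute
constant $C_2$, so that in particular $m\theta\geq1$. Define
$$
r=s+(t^{1/T}-s)F,\qquad P(z)=z\,r(z)^T.
$$
We claim that $P$ omits $E$ in $\cD$.

Let $|z-1|\geq\theta$. By (\ref{F1}) and the lower bound for $|\sigma|$,
\begin{equation}\label{far}
\Bigl|\frac rs-1\Bigr|\leq\frac{C(tH^2)^{1/T}}{m\theta}
\leq\frac\varepsilon{100T}.
\end{equation}
Hence $|(r/\sigma)^T-1|<\varepsilon$. Since $P(z)=g(\rho z)(r/\sigma)^T$,
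condition (\ref{margin}) shows that $P(z)\notin E$ for $z\neq0$. Also
$P(0)=0\notin E$.

Now consider the boundary of $Z$. On the arc $|z-1|=\theta$, (\ref{slip}) and
(\ref{far}) give $\Re r\geq1+\frac1{2T}$, so that $|P|\geq\frac32(1-\theta)>1$.
On the arc $|z|=1$ we have $|z-1|\leq\theta x$, because $m\theta\geq1$. From
the identity
$$
r-1=(s(1)-1)(1-F)+(s-s(1))(1-F)+(t^{1/T}-1)F
$$
and from (\ref{F1})--(\ref{slip}) we obtain on this arc
$$
\Re(r-1)\geq\frac1{2T}\cdot\frac{x^2}{40}-\frac{x}{320T}\cdot2x\geq0.
$$
Thus $\Re r\geq1$ and $|P|\geq1$ on all of $\partial Z$. The first inequality
extends to $Z$, so $P$ has no zeros there. Then the second extends to $Z$ as
well. As $E\subset\Delta$, the claim is proved.

We have $r(1)=t^{1/T}$, and $r(0)\neq0$ by (\ref{far}). So the coefficients of
$t^{-1/T}r$ form an averaging set, and its polynomial $q=P/t$ omits $M^*$.
Finally, $\deg r\leq Cm$, since
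$\log(2HT/\varepsilon)\leq TH^{1/T}+2T/\varepsilon$.
\end{proof}

\section{Two particular solutions}\label{secC}

Suppose that $E\subset\{e^{-L}\leq|w|<1\}$. We use domains $\Omega$ made of three
pieces:
\begin{align*}
\Omega_1&=\{w:\ |w|<e^{-L-1}\},\\
\Omega_2&=\{e^{x+iy}:\ -L-3<x<\tfrac12,\ |y-y_0|<b(x)\},\\
\Omega_3&=\{e^{x+iy}:\ \tfrac14<x<1,\ |y-y_0/2|<2\}.
\end{align*}
Here $|y_0|\leq\pi$, and $b$ is lower semicontinuous, with $0<b<\pi$ everywhere
and $b(x)\leq1/4$ for $x\geq0$. For $-L-1\leq x<1$ the circle $|w|=e^x$ meets
$\Omega$ in a single proper arc, which contains $e^{x+iy_0}$. Hence $\Omega$ is
simply connected.

The pieces $\Omega_1$ and $\Omega_3$ satisfy (\ref{margin}) with
$\varepsilon=1/5$. The hyperbolic distances from $0$ to $e^{-L-2+iy_0}$ in
$\Omega_1$, and from $e^{3/8+iy_0}$ to $2$ in $\Omega_3$, are bounded by an
absolute constant. So it remains to check (\ref{margin}) in the
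\textit{channel} $\Omega_2$, and to estimate the hyperbolic length of its
\textit{axis} $\{e^{x+iy_0}:-L-2\leq x\leq3/8\}$.

\subsection{$M$ lies on a star}

\begin{corollary}\label{rays}
Let $t\geq1$, $W>1$ and $\gamma>k/2$. If $M$ lies on a $k$-star and in the
annulus $t<|\mu|\leq tW$, then
$$
N(M,T)\leq C(k,\gamma)\,T\,W^\gamma\,(tW^{2\gamma})^{1/T}.
$$
\end{corollary}

\begin{proof}
The set $E$ also lies on a $k$-star. Let the direction $y_0$ bisect one of its
angles, and let $L=\log W$. Put $b=\frac\pi{2\gamma}$ for $x<0$ and
$b=\min(\frac\pi{2\gamma},\frac14)$ for $x\geq0$. Since
$\frac\pi{2\gamma}<\frac\pi k$, condition (\ref{margin}) holds with
$\varepsilon=\varepsilon(k,\gamma)$.

The function $(e^{-iy_0}w)^\gamma$ maps the part $x<0$ of the channel onto a
half-annulus, which contains the disk with diameter $(R,1)$, where
$R=e^{-\gamma(L+3)}$. The part $x\leq-1$ of the axis goes to the segment
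$[Re^\gamma,e^{-\gamma}]$, whose hyperbolic length in this disk is at most
$\log(1/R)+C(\gamma)$. The rest of the axis has length at most $C(\gamma)$.
Hence $H\leq C(\gamma)W^\gamma$, and Theorem \ref{suff} applies.
\end{proof}

\subsection{$M$ is an arbitrary finite set}

\begin{corollary}\label{finite}
Let $M$ consist of $m\geq1$ points outside $\cD$, and let $A=1+\log\mu_M$. Then,
with an absolute constant $C$,
$$
\log N(M,T)\leq\log T+C\bigl(A+\sqrt{mA}\bigr).
$$
\end{corollary}

\begin{proof}
Take $t=1$ and $L=\log\mu_M$. Let $\delta(\zeta)$ be the minimum of $1/2$ and the
distance from $\zeta$ to the set $\exp^{-1}(E)$. For $u\geq2$, the part of the
rectangle $[-L-3,1]\times[-\pi,\pi]$ where $1/\delta>u$ has area at most
$\min(CA,\pi m/u^2)$. Integrating in $u$ and using Fubini's theorem, we find
$y_0$ such that
$$
I=\int_{-L-3}^{1}\frac{dx}{\delta(x+iy_0)}\leq C\bigl(A+\sqrt{mA}\bigr).
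$$
Put $b(x)=\delta(x+iy_0)/2$. The function $\delta$ is $1$-Lipschitz. So, in the
coordinate $\log w$, the channel contains the disk of radius $\delta/4$ about
each point of the axis. Hence the axis has length at most $8I$.

The Lipschitz property also gives, for $-L-3<x<1/2$,
$$
I\geq\int_0^{1/2}\frac{du}{\delta(x+iy_0)+u}\geq\log\frac1{2\delta(x+iy_0)}.
$$
Thus in the coordinate $\log w$ the channel stays at distance at least
$e^{-I}/4$ from $\exp^{-1}(E)$. Theorem \ref{suff} applies with
$\varepsilon=ce^{-I}$ and $H\leq Ce^{8I}$.
\end{proof}

\section{The three types of growth}\label{secP}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Theorem \ref{C}, for large $T$ the set $M_T$ lies on a $12$-star and on
the circle $|\mu|=|\mu_0|^T$. Lemma \ref{point} gives $N_T\geq cT$. Corollary
\ref{rays} with $t=|\mu_0|^T/2$ and $W=2$ gives $N_T\leq CT$.

(ii) Let $k=k(f)$, $0<\kappa<k/2$ and $\chi_-<\alpha<\beta<\chi_+$. Note that
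$\alpha>0$. By Proposition \ref{net} and Lemma \ref{star}, for large $T$ we have
$|w|\varrho_{M_T^*}(w)\geq\kappa$ in the annulus
$e^{-\beta T}/\eta\leq|w|\leq\eta e^{-\alpha T}$. Lemma \ref{cross} gives
$$
\log(2TN_T)\geq\kappa(\beta-\alpha)T-O(1).
$$
For the opposite estimate take $\gamma>k/2$ and $\epsilon>0$. For large $T$,
Corollary \ref{rays} applies with $t=\max(1,e^{(\chi_--\epsilon)T})$ and
$W=e^{(\chi_+-\chi_-+2\epsilon)T}$, and gives
$$
\log N_T\leq\gamma(\chi_+-\chi_-+2\epsilon)T+\log T+O(1).
$$
Now let $\kappa,\gamma\to k/2$, $\alpha\to\chi_-$, $\beta\to\chi_+$ and
$\epsilon\to0$.

(iii) Fix $\chi_-<\alpha<\beta<\chi_+$. By Proposition \ref{net} and Lemma
\ref{fine}, for large $T$ we have $|w|\varrho_{M_T^*}(w)\geq e^{cT}/70$ in the
annulus $e^{-\beta T}\leq|w|\leq e^{-\alpha T}/2$. Lemma \ref{cross} gives the
lower bound. The upper bound follows from Corollary \ref{finite}, since
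$A\leq CT$ and $mA\leq Cd^T$ by (\ref{size}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{quad}]
The map $z^2+c$ is exceptional exactly for $c=0$ and $c=-2$. Suppose that $J$
lies in a circle. This circle is invariant under $z\mapsto-z$ and is mapped
into itself by $f$. So either it is centered at the origin and $c=0$, or it is
the real line and $c$ is real. In the second case $b=\max J$ is a fixed point,
so $c=b-b^2$. The preimages of $-b$ are real, so $c\leq-b$. Thus $b\geq2$ and
$c\leq-2$.

Conversely, let $c<-2$ and $b=\frac12(1+\sqrt{1-4c})>2$. Then $J$ is a Cantor
subset of $[-b,b]$, and the signs of the points of an orbit code it by the full
shift on two symbols. For $T\geq3$ there are cycles of length $T$ with exactly
one and with exactly two negative points, so $k(f)=2$. The critical point
escapes, so all cycles in $J$ are free.

Let $x_1,\dots,x_T$ be a cycle in $J$ other than $\{b\}$. From
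$x_{i+1}-b=(x_i-b)(x_i+b)$ we get $\prod(x_i+b)=1$. Also
$x_i^2=(x_{i+1}+b)+(b^2-2b)$. The geometric mean is superadditive, and therefore
$$
\Bigl(\prod x_i^2\Bigr)^{1/T}\geq1+b^2-2b=(b-1)^2.
$$
So all exponents lie between $\log(2b-2)$ and $\log2b$. These two values are
attained at the free fixed points $1-b$ and $b$. By Proposition \ref{net} they
equal $\chi_-$ and $\chi_+$, and Theorem \ref{main} gives $N_T^{1/T}\to b/(b-1)$.
\end{proof}

\begin{remark}
In case \textup{(iii)} our two bounds leave a gap in the upper exponent. We do
not know whether $T^{-1}\log\log N_T$ converges, nor whether its limit is
$\frac12\log d$ for a typical map.
\end{remark}

\section{Appendix}

\subsection{Exceptional maps and Julia sets in circles}

Let $z_0$ be a repelling fixed point of $f^\ell$ with multiplier $\Lambda$. A
\textit{Poincar\'e function} at $z_0$ is a meromorphic function $\Psi$ in $\C$,
univalent near $0$, with $\Psi(0)=z_0$ and $\Psi(\Lambda z)=f^\ell(\Psi(z))$. A
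map is exceptional if and only if one of its iterates is, see \cite{MilL}.

\begin{known}[Ritt \cite{Ritt}; see also \cite{EvS}, Lemma 2]\label{A}
If a Poincar\'e function is periodic, then $f$ is exceptional.
\end{known}

\begin{known}[\cite{EvS}, Corollary 1 and the paragraph after it]\label{B}
If a nonempty relatively open subset of $J$ is contained in a smooth curve,
then $J$ is contained in a circle.
\end{known}

\begin{known}[see \cite{MilL}, Section 3]\label{C}
If $f$ is exceptional, then there is $\mu_0$ with $|\mu_0|>1$ such that, with
finitely many exceptions, every cycle has a multiplier $\omega\mu_0^T$, where $T$
is its length and $\omega^{12}=1$.
\end{known}

Here $\mu_0$ is the derivative of the affine map of a cylinder or a torus of
which $f$ is a quotient.

\subsection{The twice punctured plane}

\begin{known}[Hempel \cite{Hem}]\label{D}
For all $w\neq0,1$,
$$
\varrho_{\{0,1\}}(w)\geq\frac1{|w|\,\bigl(5+|\log|w||\bigr)}.
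$$
\end{known}

The sharp form has $4.37\ldots$ in place of $5$.

\end{document}
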